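# A short derivation of Ikuta's fundamental expression by comparing an optimal action with its neighbours

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ikuta's theorem concerns finitely many actions whose rewards are sums of an integrable immediate reward and an integrable after-effect. When the immediate rewards increase strictly and the ratios of successive differences are monotone, it gives the maximum expected reward in terms of shortage functions, together with an optimal rule. We derive the expression and the rule, for both directions of monotonicity, from one comparison of an optimal action with its two neighbours. No lemma is needed. We also determine the efficient actions exactly. This proves the theorem's two assertions about them whenever they are true, and shows that they need a positivity condition and, for decreasing ratios, the exclusion of a collinear case.

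## CONTENTS

1. INTRODUCTION
2. DERIVATION FROM NEIGHBOURING ACTIONS

REFERENCES

## 1. INTRODUCTION

The subject of this paper is theorem 1 of Ikuta [2], on which his treatment of sequential selection processes rests. In his model a vector $\theta\in R^m$ is drawn from a known distribution and observed. One action is then selected from $A=\{A^0,\dots,A^k\}$, $k\ge1$. Action $A^r$ pays

$$H^r(\theta)=x^r(\theta)+z^r(\theta),\tag{1.1}$$

where the immediate reward $x^r$ and the after-effect $z^r$ are integrable Borel functions. The quantity to be evaluated, called the fundamental expression, is

$$v=E(v(\theta)),\qquad v(\theta)=\max_{0\le r\le k}H^r(\theta).\tag{1.2}$$

No decision rule earns more than $v(\theta)$ at $\theta$. Hence a Borel rule that earns $v(\theta)$ at every $\theta$ is optimal, and its expected reward is $v$.

**DEFINITION 1** Following [2], and writing $I$ for an indicator, we use the shortage functions

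$$L(x;g)=x(1-g)I(g<1),\qquad T(x;g)=E(L(x;g)).\tag{1.3}$$

For $x>0$, the value $L(x;g)$ is the positive part of $x(1-g)$.

Ikuta evaluates (1.2) in two ways. The first is a sketch, which reads the optimal action from a picture of a convex hull and then rearranges a sum. The second is his formal proof. It builds an optimal partition from all pairwise comparisons of actions (his lemma 4) and introduces a ratio for each pair. It then simplifies the comparisons by three inequalities for ratios of sums (his lemma 5, left to the reader). We know of no later proof of the theorem.

The proof below dispenses with both lemmas and with the array of pairwise ratios. The single inequality (2.9) supplies the partition and the expression when the ratios increase, and excludes the intermediate actions when they decrease. Convexity enters only in the description of the efficient actions, which the formal proof in [2] does not address.

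The ingredients are classical, and only their use to shorten and correct this theorem is offered as new.

- Comparing neighbouring actions is marginal analysis; see Fox [1] and proposition 1.1 of Svanberg [6].
- The closest short argument maximizes a sequence with nonincreasing increments by adding up the positive ones. A recent instance is the proof of theorem 4.2 in Neoh et al. [4]. The increments in our problem need not be monotone, but the summation in part (a) below is the same idea.
- That only the signs of the increments matter is the single-crossing idea, as in Milgrom and Shannon [3].
- Describing undominated alternatives by the slopes of an upper hull is standard for the multiple-choice knapsack problem; see Sinha and Zoltners [5].

No result of these works is assumed.

## 2. DERIVATION FROM NEIGHBOURING ACTIONS

Assume throughout that $x^0(\theta)<x^1(\theta)<\dots<x^k(\theta)$ for every $\theta$. Suppressing $\theta$, put

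$$\Delta x^r=x^r-x^{r-1},\qquad g^r=\frac{z^{r-1}-z^r}{\Delta x^r}\qquad(1\le r\le k),\tag{2.1}$$

$$g^0=-\infty,\qquad g^{k+1}=\infty,\qquad g=\frac{z^0-z^k}{x^k-x^0}.\tag{2.2}$$

The ratios $g^r$ are those used in the proof in [2]; formula (2.7) of that paper has misprinted indices.

**DEFINITION 2** Let $C$ be the convex hull of the points $P^r=(x^r,z^r)$, $0\le r\le k$. A point dominates $P^r$ if it differs from $P^r$ and is at least as large in both coordinates. Action $A^r$ is *efficient* at $\theta$ if no point of $C$ dominates $P^r$. We write $A(\theta)$ for the set of efficient actions, and call $A$ *regular* if every action is efficient at every $\theta$.

**THEOREM 1** Let the $x^r$ and $z^r$ be integrable, with $x^0<\dots<x^k$ for all $\theta$.

(a) Suppose $g^1\le\dots\le g^k$ for all $\theta$. Then the sets

$$D^r=\{\theta:\ g^r<1\le g^{r+1}\},\qquad 0\le r\le k,\tag{2.3}$$

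partition $R^m$, it is optimal to take $A^r$ on $D^r$, and

$$v=E(x^0)+E(z^0)+\sum_{r=1}^kT(\Delta x^r;g^r).\tag{2.4}$$

Moreover

$$A(\theta)=\{A^r:\ g^{r+1}>0\},\tag{2.5}$$

so $A$ is regular if and only if $g^1>0$ for all $\theta$.

(b) Suppose $g^1\ge\dots\ge g^k$ for all $\theta$. Then it is optimal to take $A^0$ where $g\ge1$ and $A^k$ where $g<1$, and

$$v=E(x^0)+E(z^0)+T(x^k-x^0;g).\tag{2.6}$$

Moreover

$$A(\theta)=\begin{cases}\{A^0,A^k\}&\text{if } g>0\text{ and } g^1>g^k,\\ A&\text{if } g>0\text{ and } g^1=g^k,\\ \{A^k\}&\text{if } g\le0.\end{cases}\tag{2.7}$$

**REMARK 1** The expressions (2.4) and (2.6) and the two rules are those of [2], with no added restriction. Equal ratios and ratios of either sign are allowed.

**REMARK 2** In [2], regularity in (a) and $A(\theta)=\{A^0,A^k\}$ in (b) are asserted without qualification. In that form they are false.

- For $k=1$ and the points $(0,0),(1,1)$, both hypotheses hold, but only $A^1$ is efficient.
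- For $k=2$ and the points $(0,2),(1,1),(2,0)$, we have $g^1=g^2=1$. Both weak monotonicity hypotheses hold, and the two assertions contradict each other.

Formulas (2.5) and (2.7) contain the original assertions in every case where they are true.

**REMARK 3** An efficient point lies on the boundary of $C$, as [2] requires. The wording there could be read as testing a boundary point for domination only by $P^0,\dots,P^k$. That reading would make the middle point of $(0,3),(1,1),(2,0)$ efficient, although $g^1=2>g^2=1$. This would contradict both part (b) and Ikuta's statement that the ratios increase along the efficient actions. We therefore test against all of $C$. The examples in remark 2 apply under either reading.

**PROOF of THEOREM 1**

*Expressions and rules.* Fix $\theta$. By (2.1),

$$H^j-H^{j-1}=\Delta x^j(1-g^j),\qquad 1\le j\le k.\tag{2.8}$$

Let $r$ be the least index with $H^r=v(\theta)$. Then $H^{r-1}<H^r$ if $r>0$, and $H^{r+1}\le H^r$ if $r<k$. Since every $\Delta x^j$ is positive, (2.8) and the conventions (2.2) give

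$$g^r<1\le g^{r+1}.\tag{2.9}$$

(a) By (2.9) and monotonicity, $g^j<1$ exactly when $j\le r$. So $\theta$ lies in $D^r$ and in no other set (2.3), and the stated rule earns $v(\theta)$. Summing (2.8) over $1\le j\le r$ gives

$$v(\theta)=H^0+\sum_{j=1}^kL(\Delta x^j;g^j).\tag{2.10}$$

(b) Now (2.9) contradicts monotonicity unless $r=0$ or $r=k$. Since $H^k-H^0=(x^k-x^0)(1-g)$, we have $r=k$ exactly when $g<1$. So the stated rule earns

$$v(\theta)=H^0+L(x^k-x^0;g).\tag{2.11}$$

Both rules are Borel. Each $L$ above is the positive part of a difference of two rewards, and so is integrable. Taking expectations gives (2.4) and (2.6).

*Efficient actions.* The broken line through $P^0,\dots,P^k$ has slopes $-g^1,\dots,-g^k$. In (a) it is concave, so the region on or below it is convex and contains $C$. It is therefore the upper edge of $C$. In (b) it is convex, so it lies on or below the chord $P^0P^k$. That chord, of slope $-g$, is then the upper edge.

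If $P^r$ is below the upper edge, the point of the edge directly above it dominates it. If $P^r$ is on the edge, it is dominated exactly when the edge has a point to its right that is at least as high. As the edge is concave, this happens exactly when $r<k$ and the slope immediately to the right of $P^r$ is nonnegative.

In (a) every $P^r$ is on the edge, and for $r<k$ that slope is $-g^{r+1}$. This gives (2.5).

In (b) only $A^k$ is efficient if $g\le0$. If $g>0$, the efficient actions are those whose points lie on the chord. A convex function either coincides with its chord, which here means $g^1=g^k$, or lies strictly below it between the endpoints. This gives (2.7). Q.E.D.

The first half of the proof uses only the position of each ratio relative to 1, which allows the hypotheses to be weakened.

**COROLLARY 1** Let the $x^r$ and $z^r$ be integrable, with $x^0<\dots<x^k$ for all $\theta$.

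(a) If $g^{j+1}<1$ implies $g^j<1$ for all $\theta$ and $1\le j<k$, then the partition (2.3), its rule and the expression (2.4) remain valid.

(b) If $g^j<1$ implies $g^{j+1}<1$ for all $\theta$ and $1\le j<k$, then the rule of theorem 1(b) and the expression (2.6) remain valid.

**PROOF** Inequality (2.9) was obtained without monotonicity. Under (a) it again shows that $g^j<1$ exactly when $j\le r$, and under (b) it again excludes $0<r<k$. These were the only uses of monotonicity in deriving the rules, (2.10) and (2.11). Q.E.D.
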